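\documentclass[a4paper,oneside,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Converse to the Terminal Perturbation Method: When a Multidimensional Recursive System Is a Quadratic BSDE}
\author{Claude}
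\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. The terminal perturbation method derives maximum principles from the response of a backward stochastic differential equation (BSDE) to changes of its terminal value. We prove a converse in every dimension. Consider a local, time-consistent rule that assigns bounded continuous $\R^m$-valued trajectories to bounded terminal data in a Brownian filtration. Assume that it is continuous under perturbations made at stopping times, that one of its trajectories on the whole horizon is an It\^o process, and that on small steps it commutes with translations up to a second-order error. No monotonicity, convexity or domination is assumed. We show that the rule is given by a BSDE with a continuous generator if and only if two trajectories cannot separate with a difference of finite variation. This holds whenever the rule is stable to first order under terminal perturbations. The generator then has at most quadratic growth in $z$, with random constants, and bounded solutions are unique. As an application, we obtain a maximum principle with sample-wise convex constraints on bounded terminal states for every such stable rule that is differentiable at the optimum.

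\section{Introduction}

Backward stochastic differential equations (BSDEs)
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^\tau g(s,Y_s,Z_s)\,ds-\int_t^\tau Z_s\,dW_s,\qquad 0\le t\le\tau,
\end{equation}
whose generator grows quadratically in $z$ describe risk-sensitive criteria, robust utilities and many equilibrium problems. The scalar theory goes back to Kobylanski \cite{Kob}. Systems may have no solution \cite{FdR}, and they are treated under smallness or structural conditions \cite{HT,JZ,Tev,XZ}.

Our starting point is the stochastic maximum principle (SMP) of Ji and Xu \cite{JX} for forward-backward systems with a quadratic generator and a sample-wise constraint $X_T\in K$. They use the terminal perturbation method \cite{EPQ,JP,JiZhou}, in which the terminal state becomes the control. The state and the cost then jointly solve a system of the form \eqref{bsde}, for which no comparison theorem is available in general. What drives the argument is the dependence of the solution $Y^{\tau,\xi}$ on $\xi$. The estimates of \cite{JX} provide a derivative in $\xi$ and a bound
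\begin{equation}\label{Lp}
\E\Big[\sup_{t\le\tau}|Y^{\tau,\xi}_t-Y^{\tau,\xi'}_t|\Big]\le C_R\|\xi-\xi'\|_{L^{p_R}},\qquad |\xi|,|\xi'|\le R,
\end{equation}
with $C_R,p_R<\infty$ independent of $\tau$. Since the method has been carried from Lipschitz to quadratic generators, it is natural to ask where it ends. Could a time-consistent rule $(\tau,\xi)\mapsto Y^{\tau,\xi}$ satisfy \eqref{Lp} and have a generator of faster growth, a singular drift, or no generator at all?

We answer this question for local, time-consistent, $\R^m$-valued rules with bounded continuous trajectories, under three standing conditions (Assumption \ref{ass}). One trajectory on $[0,T]$ is an It\^o process; the rule is continuous under terminal perturbations; and on small steps it commutes with translations up to a second-order error. The last condition is automatic for translation-invariant rules. In general it corresponds to a bound $|g_y|\le L(1+|z|^2)$, of the kind allowed for the state variable in \cite{JX}. Our main result, Theorem \ref{main}, says the following.
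\begin{itemize}
\item Such a rule is given by a BSDE with a continuous generator if and only if it is \emph{non-branching}: two trajectories that start together and differ by a process of finite variation coincide.
\item In that case the generator is unique and has at most quadratic growth in $z$, with random constants. The BSDE has no other bounded solutions.
\item The rule is non-branching whenever it satisfies \eqref{Lp}, or a weaker first-order stability condition. Continuity alone is not enough.
\end{itemize}
Thus quadratic growth is a conclusion rather than a hypothesis. The theorem does not decide which quadratic systems are solvable. It shows that, under the standing conditions, the stability on which the terminal perturbation method rests occurs only for quadratic systems.

The representation problem originates with Coquet, Hu, M\'emin and Peng \cite{CHMP}, who treated translation-invariant expectations dominated by the generator $\mu|z|$. Peng \cite{Peng} treated evaluations dominated by $\mu(|y|+|z|)$, and Zheng and Li \cite{ZL} weakened the domination. The closest result is that of Hu, Ma, Peng and Yao \cite{HMPY}. They represent translation-invariant expectations that are assumed to lie between two quadratic $g$-expectations and to satisfy further domination conditions, one of which resembles \eqref{Lp}. For concave utilities and risk measures see \cite{DPR,FLRZ}. Delbaen, Hu and Bao \cite{DHB} proved that convex superquadratic BSDEs are ill-posed, which is the first indication that quadratic growth is a true threshold. These works concern the scalar, monotone setting. We know of no earlier representation theorem for quadratic systems.

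Three obstacles arise for systems. First, there is no order, so the nonlinear Doob--Meyer decomposition used in \cite{CHMP,HMPY,Peng} has no meaning. It is not even clear that trajectories are semimartingales. Second, quadratic systems have no general existence or uniqueness theory. One therefore cannot guess a generator, solve its BSDE and compare. Third, approximating drifts are only weakly compact, and continuity does not force the drift to be a function of $(Y,Z)$.

For the first obstacle we use a forecasting argument. If small steps could accumulate a large drift with little variance, then at some stopping time one could predict a unit displacement in a known direction with probability close to one. This would produce a terminal value close to zero whose earlier value has norm one. For the other two obstacles we build a set-valued generator from all trajectories at once, and show that every bounded solution of the corresponding inclusion is a trajectory. The inclusion is solved only \emph{forward} in time. Several ingredients are borrowed. Selecting steps by their conditional mean is familiar from proofs of the Bichteler--Dellacherie theorem \cite{BSV}. The convergence of martingale parts is in the spirit of \cite{BP}. Chattering and Steiner-type selections come from the theory of differential inclusions \cite{AF}.

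Section 2 introduces recursive systems and gives examples. Section 3 proves the drift estimate, constructs the set-valued generator and establishes the representation theorem. Section 4 applies it to a control problem with sample-wise constraints.

\section{Preliminaries and problem formulation}

Let $T>0$ and $m,d\ge1$. Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\F_t)_{t\le T}$. Its optional and predictable $\sigma$-fields coincide. Stopping times take values in $[0,T]$ unless stated otherwise, and ``a.e.'' refers to $dt\otimes d\PP$. We use the following notation and terms.

\smallskip
\noindent$L^\infty_\tau$: the bounded, $\F_\tau$-measurable, $\R^m$-valued random variables.

\noindent$\eta_k\to\eta$ \emph{boundedly}: $\sup_k\|\eta_k\|_\infty<\infty$ and $\eta_k\to\eta$ in probability.

\noindent$|dA|$: the variation measure of a continuous process $A$ of finite variation. The positive part $\mu^+$ and the lattice supremum $\bigvee_k\mu_k$ of random measures are taken path by path.

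\noindent\emph{It\^o process}: a continuous adapted process with $dX=-b\,dt+z\,dW$, where $b,z$ are predictable and $\int_0^T(|b|+|z|^2)dt<\infty$ a.s.

\noindent\emph{Generator}: a map $g(t,\omega,y,z)\in\R^m$ that is predictable in $(t,\omega)$ and continuous in $(y,z)\in\R^m\times\R^{m\times d}$. A \emph{bounded solution} of \eqref{bsde} is a bounded It\^o process on $[0,\tau]$ satisfying that equation. No moment condition is imposed on $Z$.
\smallskip

We use two facts from \cite[Chapters II and III]{Pro}. A continuous adapted process is a semimartingale if its integrals of simple predictable integrands bounded by one are bounded in probability (the Bichteler--Dellacherie theorem). Sums of squared increments of a continuous semimartingale, along stopping-time partitions with mesh tending to zero, converge to its quadratic variation uniformly in probability.

\subsection{Recursive systems}

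\begin{definition}
A \emph{recursive system} assigns to each stopping time $\tau$ and each $\xi\in L^\infty_\tau$ a bounded, continuous, adapted, $\R^m$-valued process $Y^{\tau,\xi}$, equal to $\xi$ on $[\tau,T]$. We call it a \emph{trajectory} with \emph{lifetime} $\tau$, and write $\cE_{\sigma,\tau}\xi=Y^{\tau,\xi}_\sigma$. Two properties are required.

(i) \emph{Time consistency.} If $\sigma\le\tau$ and $\zeta=\cE_{\sigma,\tau}\xi$, then $Y^{\sigma,\zeta}=Y^{\tau,\xi}$ on $[0,\sigma]$.

(ii) \emph{Locality.} If $B\in\F_\sigma$ and $(\tau,\xi)=(\tau',\xi')$ on $B$, then $Y^{\tau,\xi}_\sigma=Y^{\tau',\xi'}_\sigma$ on $B$.
\end{definition}

Given a continuous semimartingale $\Theta$ with values in a Euclidean space, a \emph{$\delta$-step} is a pair of stopping times $\sigma\le\tau$ such that $\tau-\sigma\le\delta^2$ and $|\Theta_s-\Theta_t|\le\delta$ for $s,t\in[\sigma,\tau]$. Often $\Theta=0$. A nonzero $\Theta$ accommodates unbounded coefficients, such as those of a variational equation.

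\begin{assumption}\label{ass}
\textup{(A1)} Some trajectory with lifetime $T$ is an It\^o process.

\textup{(A2)} Let $Y$ be a trajectory with lifetime $\tau$, let $\tau_k\le\tau$ be stopping times, and let $\eta_k\in L^\infty_{\tau_k}$ tend to zero boundedly. Then
\[
\sup_{t\le\tau_k}\big|Y_t^{\tau_k,\,Y_{\tau_k}+\eta_k}-Y_t\big|\to0\quad\text{in probability}.
\]

\textup{(A3)} There is a continuous semimartingale $\Theta$, and for each $R$ there are $L_R\ge0$ and $\delta_R>0$, such that
\[
\big|\cE_{\sigma,\tau}(y+\eta)-\cE_{\sigma,\tau}(y'+\eta)-(y-y')\big|\le L_R\,\delta^2|y-y'|
\]
for every $\delta\le\delta_R$, every $\delta$-step $(\sigma,\tau)$, every $\eta\in L^\infty_\tau$ with $|\eta|\le\delta$, and all $y,y'\in L^\infty_\sigma$ bounded by $R$.
\end{assumption}

The system is \emph{translation invariant} if $\cE_{\sigma,\tau}(\xi+y)=\cE_{\sigma,\tau}\xi+y$ for $\sigma\le\tau$ and $y\in L^\infty_\sigma$. In that case (A3) holds with $L_R=0$.

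\begin{definition}
A recursive system is \emph{non-branching} if $\xi=\xi'$ whenever, for some $\sigma\le\tau$, the process $Y^{\tau,\xi}-Y^{\tau,\xi'}$ vanishes at $\sigma$ and has finite variation on $[\sigma,\tau]$. It is \emph{first-order stable} if, for $Y,\tau_k,\eta_k$ as in (A2) and all numbers $r_k\in(0,1]$,
\begin{equation}\label{stable}
\frac1{r_k}\sup_{t\le\tau_k}\big|Y_t^{\tau_k,\,Y_{\tau_k}+r_k\eta_k}-Y_t\big|\to0\quad\text{in probability}.
\end{equation}
\end{definition}

The bound \eqref{Lp} implies first-order stability, which in turn implies (A2).

\begin{example}
Suppose that \eqref{bsde} has a unique bounded solution for all data, and that
\[
|g(t,y,0)|\le C_R,\qquad |g_y|\le C_R(1+|z|^2),\qquad |g_z|\le C_R(1+|z|)\qquad(|y|\le R).
\]
The solutions form a recursive system satisfying (A1). To check (A3) with $\Theta=0$, use the contraction argument of \cite{Tev}. On a small $\delta$-step it constructs the solution with terminal value $y+\eta$ in the set $\|Y-y\|_\infty\le2\delta$, $\|Z\cdot W\|_{\mathrm{BMO}_2}\le2\delta$. Let $(U,U')$ be the difference of two such solutions divided by $|y-y'|$, and zero where $y=y'$. Then
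\[
\|U-U_\tau\|_\infty+\|U'\cdot W\|_{\mathrm{BMO}_2}\le C\delta^2\|U\|_\infty+C\delta\|U'\cdot W\|_{\mathrm{BMO}_2},
\]
which gives (A3). This applies to Lipschitz systems with bounded $g(t,0,0)$, and to the backward system of \cite{JX} with bounded terminal data for both components. These systems also satisfy \eqref{Lp}; for the latter, the proof of \cite[Lemma 3.9]{JX} applies with the generators cut off at $\tau$.
\end{example}

\begin{example}\label{branch}
Assumption \ref{ass} does not prevent branching. Let $m=d=1$, and let $Y^n$ solve \eqref{bsde} with $g_n(z)=\min\{1,n(z-1)^+\}$. For $k\ge n$ and $\lambda=1+1/n$ we have $g_n\le g_k$ and $\lambda g_k(z/\lambda)\le g_n(z)+1/n$. Comparing $Y^n$ with $Y^k$ and with $\lambda Y^k$ gives
\[
0\le Y^k-Y^n\le(T+2\|\xi\|_\infty)/n .
\]
The uniform limit is a translation-invariant recursive system satisfying Assumption \ref{ass}. Up to the exit time of $W$ from $[-1,1]$, both $W_t$ and $\lambda W_t-t$ solve the $n$th equation. Hence $W_t$ and $W_t-t$, stopped at that time, are both trajectories of the limit.
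\end{example}

\begin{example}
Some condition such as (A3) is needed. Let $m=d=1$, $u(y)=2y+|y|$ and $Y_t^{\tau,\xi}=u^{-1}(\E[u(\xi)\mid\F_t])$. This system satisfies (A1) and \eqref{Lp}. By Tanaka's formula some of its trajectories contain a local time, so it has no generator.
\end{example}

\subsection{Centered formulation}

Let $Y$ be a trajectory with lifetime $\tau_0$ that is a semimartingale, and let $r\in(0,1]$. Put
\begin{equation}\label{center}
\cE^{Y,r}_{\sigma,\tau}\eta=r^{-1}\big(\cE_{\sigma,\tau}(Y_\tau+r\eta)-Y_\sigma\big),\qquad\sigma\le\tau\le\tau_0 .
\end{equation}
This is a recursive system with horizon $\tau_0$. It has zero as a trajectory and inherits (A2). On a $\delta$-step for $(\Theta,Y)$, and for $|\eta|\le\delta$, we can write $Y_\tau+r(y+\eta)=(Y_\sigma+ry)+\eta'$ with $|\eta'|\le2\delta$. Therefore
\begin{equation}\label{centerL}
\cE^{Y,r}\text{ satisfies (A3) at radius $R$, with $(\Theta,Y)$ and constant }4L_{R'},\text{ if }\|Y\|_\infty+rR\le R'.
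\end{equation}
Centering at the trajectory in (A1), with $r=1$, will allow us to assume that zero is a trajectory.

\section{Representation theorem}

In Sections 3.1 and 3.2, Assumption \ref{ass} holds and $Y^{\tau,0}=0$ for all $\tau$. We write $\int\vartheta\,dW$ for the martingale part of $\Theta$ and set $\kappa_t=1+4|\vartheta_t|^2$.

\subsection{A priori estimate for the drift}

In this subsection the horizon $T$ may be any bounded stopping time. We first show that a small increment of a trajectory can be moved to another starting point.

\begin{lemma}\label{shift}
Fix $R$ and $\ell\ge2L_{R+1}$, and let $\delta$ be small enough. Let $(\sigma,\tau)$ be a $\delta$-step, let $\eta\in L^\infty_\tau$ with $|\eta|\le\delta$, and let $x,y\in L^\infty_\sigma$ be bounded by $R$. If $\cE_{\sigma,\tau}(y+\eta)=y$, then there is $c\in L^\infty_\sigma$ such that
\[
\cE_{\sigma,\tau}(x+\eta+c)=x,\qquad|c|\le\ell\delta^2|x-y| .
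\]
\end{lemma}

\begin{proof}
Put $F(x')=\cE_{\sigma,\tau}(x'+\eta)-x'$, so that $F(y)=0$. Suppose that $\delta\le\delta_{R+1}$ and $L_{R+1}\delta^2(2R+1)\le1/2$. By (A3), $c\mapsto-F(x+c)$ is a contraction of the unit ball of $L^\infty_\sigma$. Its fixed point satisfies $|c|\le L_{R+1}\delta^2(|x-y|+|c|)$.
\end{proof}

A \emph{patchwork} consists of finitely many stopping times $0=t_0\le\dots\le t_n=T$, its \emph{patch times}, and a process $y$ that coincides on each $[t_k,t_{k+1})$ with a trajectory of lifetime $t_{k+1}$. We set $y_T=0$. Its \emph{increment process} $V$ is the continuous process, starting at zero, obtained by adding the increments of these trajectories over their intervals. The patchwork is \emph{bounded by $R$} if $|y|\le R$. Time consistency and locality give
\begin{equation}\label{piece}
\cE_{\sigma,\tau}(y_\sigma+V_\tau-V_\sigma)=y_\sigma\quad\text{if no patch time lies in }(\sigma,\tau).
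\end{equation}
They also show that switching between patchworks at finitely many stopping times, according to the information available at those times, gives a patchwork.

We shall also switch along a finite predictable partition $(D_k)$. Given a continuous increasing process $C$, the monotone class theorem provides partitions $(D_k^n)$ into finite unions of sets $[s,t)\times B$, $B\in\F_s$, such that
\begin{equation}\label{elem}
\sum_k\int_0^T|1_{D_k^n}-1_{D_k}|\,dC\to0\quad\text{in probability}.
\end{equation}
Following a given $k$th patchwork on $D_k^n$, for each $k$, defines a patchwork.

Next we discretize time. The \emph{base points} are $u_0=0$ and
\[
u_{l+1}=\inf\{t>u_l:\ t-u_l=\delta^2\text{ or }|\Theta_t-\Theta_{u_l}|=\delta/2\}\wedge T .
\]
Let $V$ be continuous and adapted, and mark finitely many stopping times. The \emph{$\delta$-chain} of $V$ starts at $s_0=0$. Its point $s_{i+1}$ is the first time after $s_i$ that is a base point, is a marked time, or satisfies $|V_t-V_{s_i}|=\delta$. The chain reaches $T$ after finitely many steps and then stays there. Each $(s_i,s_{i+1})$ is a $\delta$-step. For a patchwork we use its increment process and mark its patch times. Put
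\[
\Delta_i=V_{s_{i+1}}-V_{s_i},\qquad\bar\Delta_i=\E[\Delta_i\mid\F_{s_i}].
\]

Every base interval except the last satisfies $\delta^2\le u_{l+1}-u_l+4|\Theta_{u_{l+1}}-\Theta_{u_l}|^2$. So $\delta^2$ times the number of base points is bounded in probability as $\delta\to0$. Every other unmarked chain point ends a step with $|\Delta_i|=\delta$. Suppose now that $V$ is a semimartingale with martingale part $\int z\,dW$. Then every sequence $\delta\to0$ has a subsequence along which, a.s.,
\begin{equation}\label{count}
\limsup\ \delta^2\sum_{s_i<T}f(s_i)\le\int_0^Tf(t)(\kappa_t+|z_t|^2)\,dt
\end{equation}
for all bounded $f\ge0$ with finitely many discontinuities. Indeed, convergence of the quadratic sums proves this for indicators of intervals, and we approximate $f$ from above by step functions.

The next lemma is the forecasting argument. By (A2) at the zero trajectory, for each $\eps>0$ there is $\theta>0$ such that, for all data $(\tau,\xi)$,
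\begin{equation}\label{mod}
|\xi|\le3,\quad\E|\xi|\le\theta\quad\Longrightarrow\quad\PP\big(\sup_t|Y_t^{\tau,\xi}|\ge1\big)\le\eps .
\end{equation}

\begin{lemma}\label{key}
Let $R\ge3$ and $\ell\ge2L_{R+1}$, and let $\eps,\theta$ satisfy \eqref{mod}. There is $\gamma\ge1$, depending only on $\eps,\theta,\ell,m,\Theta$ and the horizon, with the following property. Call step $i$ \emph{steep} if $|\bar\Delta_i|>\gamma(1+|y_{s_i}|)\delta^2$. For all small $\delta$ and all patchworks bounded by $R$,
\[
\PP\Big(\sum_{i\text{ steep}}|\bar\Delta_i|>\gamma\Big)\le3\eps .
\]
\end{lemma}

\begin{proof}
It suffices to treat the sum over $i<N$, for arbitrary $N$. Let $\varrho\in(0,1)$; it will be chosen in terms of $\theta$ and $\ell$. Group the intervals $[u_l,u_{l+1})$ into consecutive \emph{blocks} of $\lfloor\varrho/\delta^2\rfloor$ intervals. Choose $J_1$ so that, for small $\delta$, the first $J_1$ blocks cover $[0,T)$ with probability at least $1-\eps$. Divide the unit sphere of $\R^m$ into $J_2$ Borel cells of diameter at most $\varrho$.

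A \emph{class} is a pair formed by one of these blocks and one cell. For a given class, put $w_i=|\bar\Delta_i|$ if $i<N$ is steep, $s_i$ lies in the block, and $\bar\Delta_i/|\bar\Delta_i|$ lies in the cell. Otherwise put $w_i=0$. Thus $w_i$ is $\F_{s_i}$-measurable and $w_i\le\delta\le1$. Let $I$ be the first $i$ such that, for some class whose block contains $s_i$,
\begin{equation}\label{forecast}
\PP\Big(\sum_{j\ge i}w_j\ge1\ \Big|\ \F_{s_i}\Big)\ge1-\varrho .
\end{equation}
Set $I=\infty$ if there is no such $i$.

\textbf{Step 1: the event $I=\infty$.} Fix a class. Let $i_0$ be the first $i$ with $s_i$ in its block. Let $i_{p+1}$ be the first $i>i_p$ with $\sum_{i_p\le j<i}w_j\ge1$. On $\{i_p<I\}$ the conditional probability of $\{i_{p+1}<\infty\}$ at index $i_p$ is at most $1-\varrho$. By induction, $\PP(i_J<\infty,\ I=\infty)\le(1-\varrho)^J$. If $i_J=\infty$, then $\sum_iw_i\le2J$. Choose $J$ with $J_1J_2(1-\varrho)^J\le\eps$, and require $\gamma\ge2JJ_1J_2$. The probability to be estimated is then at most $2\eps+\PP(I<\infty)$.

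\textbf{Step 2: the event $I<\infty$.} On this event take the first class that qualifies at $I$. Let $e$ be a fixed point of its cell, and let $\sigma=s_I$. Call step $i\ge I$ \emph{active} if $w_i>0$ and $\sum_{I\le j<i}w_j<1$. Whether a step is active is known at its start. The active steps have total weight at most $1+\delta\le2$, so there are at most $2/(\gamma\delta^2)$ of them.

Cut the interval from $\sigma$ to the end of the block at the base points and at the endpoints of the active steps. The successive cut points are stopping times, and every piece is a $\delta$-step. A piece that is not an active step ends at a base point or at the start of an active step. There are therefore at most $(\varrho+2/\gamma)/\delta^2$ such pieces.

Start from $x=-e$ at time $\sigma$. On each piece replace $x$ by $x+\eta+c$, using Lemma \ref{shift}. On an active step take $(y,\eta)=(y_{s_i},\Delta_i)$, which is allowed by \eqref{piece}. On the other pieces take $(y,\eta)=(0,0)$. Stop at the end of the block, or earlier at the first cut point where $|x|>2$. Let $\tau$ be this stopping time and $\xi$ the value reached. On $\{I=\infty\}$ put $\sigma=\tau=T$ and $\xi=0$. For small $\delta$ we have $|\xi|\le3$. By time consistency,
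\begin{equation}\label{unit}
\cE_{\sigma,\tau}\xi=-e\quad\text{on }\{I<\infty\}.
\end{equation}

On an active step, $|c|\le\ell\delta^2(2+|y_{s_i}|)\le2\ell w_i/\gamma$. On any other piece, $|c|\le2\ell\delta^2$. The corrections thus add up to at most $2\ell\varrho+8\ell/\gamma$. Let $M^*$ be the maximal norm of the partial sums of $\Delta_i-\bar\Delta_i$ over the active steps. Doob's inequality gives $\E[(M^*)^2]\le8/\gamma$. Moreover $|\bar\Delta_i-w_ie|\le\varrho w_i$ on active steps. If $w\in[0,1+\delta]$ is the active weight accumulated so far, it follows that
\[
|x-(w-1)e|\le D:=2\varrho+2\ell\varrho+8\ell/\gamma+M^* .
\]
If $D\le1$, there is no early stop. By \eqref{forecast}, the event that $I<\infty$ and the total active weight is less than one has probability at most $\varrho$. Hence
\[
\E|\xi|\le\delta+\E D+3\PP(D>1)+3\varrho\le\delta+4\E D+3\varrho .
\]
Choose $\varrho$ small, then $\gamma$ large, then $\delta$ small, so that the right side is at most $\theta$. Now \eqref{mod} and \eqref{unit} give $\PP(I<\infty)\le\eps$.
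\end{proof}

\begin{lemma}\label{semi}
Every trajectory is a semimartingale.
\end{lemma}

\begin{proof}
Let $Y$ be a trajectory bounded by $R\ge3$. Following $Y$ until its lifetime, and zero afterwards, gives a patchwork with $V=Y-Y_0$. Fix $\eps$, take $\gamma$ from Lemma \ref{key}, and put $\gamma'=\gamma(1+R)$.

Define centers $o_0=Y_0$ and $o_i=o_{i-1}$, except that we reset $o_i=Y_{s_i}$ when $|Y_{s_i}-o_{i-1}|>1/(4\gamma')$. By uniform continuity, the number of resets is bounded by a finite random variable independent of $\delta$. Let $\iota$ be the first $i$ at which one of the following occurs:
\begin{itemize}
\item $s_i=T$;
\item there have been more than $n$ resets, or $[0,s_i]$ contains more than $n/\delta^2$ base points;
\item the sum of $|\bar\Delta_j|$ over steep $j\le i$ exceeds $\gamma$.
\end{itemize}
For a large fixed $n$ and all small $\delta$, we have $\PP(s_\iota<T)\le4\eps$.

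Counting the types of steps gives $\delta^2\iota\le\sum_{i<\iota}|\Delta_i|^2+n+2$. We also have $\sum_{i<\iota}|\bar\Delta_i|\le\gamma+\gamma'\delta^2\iota$ and
\[
|\Delta_i|^2=|Y_{s_{i+1}}-o_i|^2-|Y_{s_i}-o_i|^2-2\langle Y_{s_i}-o_i,\Delta_i\rangle .
\]
The differences of squares telescope between resets. The same relations hold with $\iota\wedge N$ in place of $\iota$, so
\[
\delta^2\E[\iota\wedge N]\le4R^2(n+1)+n+2+\frac1{2\gamma'}\big(\gamma+\gamma'\delta^2\E[\iota\wedge N]\big).
\]
Thus $\delta^2\E\iota$ and $\E\sum_{i<\iota}|\bar\Delta_i|$ are bounded uniformly in $\delta$.

Let $\varphi$ be a real simple predictable process with $|\varphi|\le1$. Writing $\Delta_i=\bar\Delta_i+(\Delta_i-\bar\Delta_i)$, we obtain $\E|\sum_{i<\iota}\varphi_{s_i}\Delta_i|\le C$, with $C$ independent of $\varphi$ and $\delta$. Since $\sum_i\varphi_{s_i}\Delta_i\to\int\varphi\,dY$ pathwise, $\PP(|\int\varphi\,dY|>C/\eps)\le5\eps$. The Bichteler--Dellacherie theorem applies.
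\end{proof}

The increment process of every patchwork now has a decomposition
\[
dV=-dA+z\,dW,\qquad dA=b\,dt+dS,
\]
where $A$ is continuous and of finite variation, and $dS$ is singular with respect to $dt$. We call $S$ the \emph{singular part} of the patchwork. It is carried by a predictable set with Lebesgue-null sections.

\begin{proposition}\label{dom}
Let $(y^k,z^k,A^k)$ be a sequence of patchworks bounded by $R\ge3$, and let $\eps,\gamma$ be as in Lemma \ref{key}. With probability at least $1-3\eps$, the measure
\begin{equation}\label{supmeasure}
\bigvee_k\Big(|dA^k|-\gamma(1+|y^k|)(\kappa+|z^k|^2)\,dt\Big)^+
\end{equation}
has mass at most $\gamma$. Consequently, a.s. there are a finite measure $\Lambda$ and a finite number $\Gamma$ such that
\begin{equation}\label{domination}
|dA^k|\le d\Lambda+\Gamma|z^k|^2dt\qquad\text{for all }k .
\end{equation}
\end{proposition}

\begin{proof}
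Consider first one patchwork. By switching it to zero at localizing stopping times, we may assume that $\int|dA|+\int|z|^2dt$ is bounded. Then $\bar\Delta_i=-\E[A_{s_{i+1}}-A_{s_i}\mid\F_{s_i}]$. The partial sums of $\bar\Delta_i+A_{s_{i+1}}-A_{s_i}$ form a martingale with second moment at most $\E\sum_i|A_{s_{i+1}}-A_{s_i}|^2$, which tends to zero. Along a subsequence these sums vanish uniformly a.s., and \eqref{count} holds. For every finite family of disjoint intervals $[s,t)$ we obtain
\[
\sum_{[s,t)}\Big(|A_t-A_s|-\gamma\int_s^t(1+|y|)(\kappa+|z|^2)\,du\Big)\le\liminf_{\delta\to0}\sum_{i\text{ steep}}|\bar\Delta_i| .
\]
The supremum of the left side over such families is the mass of the corresponding measure in \eqref{supmeasure}. Lemma \ref{key} and Fatou's lemma prove the claim for one patchwork.

For finitely many patchworks, the measures in \eqref{supmeasure} have bounded predictable densities with respect to $dC=\sum_k(|dA^k|+(\kappa+|z^k|^2)dt)$. Let $D_k$ be the set on which $k$ is the first index with the largest density. Apply the claim to the patchworks obtained from \eqref{elem}, and pass to the limit. Monotone convergence gives the claim for a sequence. Finally, let $\eps\to0$ along a sequence to obtain \eqref{domination}.
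\end{proof}

\subsection{Set-valued generator}

Convergence in $dt\otimes d\PP$-measure defines a separable metric space. Choose a countable family of patchworks whose triples $(y^j,z^j,b^j)$ are dense, in this sense, among the triples of all patchworks. Include the zero patchwork.

We also close the family under the following truncations, indexed by integers $R\ge3$ and $n\ge1$. Follow a given patchwork from each time at which $|y|\le R-1$ until the next time at which $|y|\ge R$. Follow zero at all other times, and after the $n$th switch. These truncations are bounded by $R$. As $n\to\infty$, they reproduce the given patchwork on $\{|y|\le R-1\}$.

Let $\mathcal G(t,\omega)$ be the closure of $\{(y^j_t,z^j_t,b^j_t)(\omega):j\ge1\}$, and define
\[
G(t,y,z)=\operatorname{conv}\{b:(y,z,b)\in\mathcal G(t)\},\qquad H(t,y,z;e)=\sup_{b\in G(t,y,z)}\langle e,b\rangle .
\]
The triple of every patchwork lies in $\mathcal G$ a.e. For $|y|\le R-2$, the set $G(t,y,z)$ is unchanged if we use only the members of the family bounded by $R$. Proposition \ref{dom} therefore shows that, for each $R$, a.s. there is $\Gamma<\infty$ with
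\begin{equation}\label{Ggrowth}
\int_0^T\sup\big\{(|b|-\Gamma|z|^2)^+:\ |y|\le R,\ z\in\R^{m\times d},\ b\in G(t,y,z)\big\}\,dt<\infty .
\end{equation}
Thus, for a.e. $(t,\omega)$, the sets $G(t,y,z)$ are compact and locally bounded, and $H$ is upper semicontinuous in $(y,z)$. It is jointly measurable, because
\[
H(t,y,z;e)=\lim_{n\to\infty}\sup\{\langle e,b^j_t\rangle:\ |y^j_t-y|+|z^j_t-z|<1/n\}.
\]

To show that $G$ has nonempty values, we approximate an arbitrary bounded continuous semimartingale by patchworks.

\begin{lemma}\label{interp}
Let $X$ be a bounded continuous semimartingale, with $dX=-dA+\zeta\,dW$, and mark a stopping time. There are $\delta_k\to0$ and uniformly bounded patchworks $(y^k,z^k,A^k)$ with the following properties a.s. For large $k$, we have $y^k=Y^{s_{i+1},X_{s_{i+1}}}$ on every step $[s_i,s_{i+1})$ of the $\delta_k$-chain of $X$. Inequality \eqref{count} holds for $X$ along $(\delta_k)$, and
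\[
\sup_{t<T}|y^k_t-X_t|\to0,\qquad\sum_k\int_0^T|z^k-\zeta|^2dt<\infty,\qquad\sup_t\Big|\int_0^t(z^k-\zeta)\,dW\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Fix $k$. For a given $\delta$, choose $N$ with $\PP(s_N<T)\le2^{-k-1}$. Define $y$ by the stated formula on the first $N$ steps, and put $U=y-X$. Let $\rho$ be the first $t<s_N$ with $|U_t|\ge1/k$, or $s_N$ if there is none. On $\{\rho<s_N\}$ let $\rho'$ be the next chain point; elsewhere let $\rho'=\rho$. Then $\eta=X_{\rho'}-X_\rho$ satisfies $|\eta|\le2\delta$. On $\{\rho<s_N\}$, locality and (A3) give
\[
1/k\le|U_\rho|=|\cE_{\rho,\rho'}(X_\rho+\eta)-X_\rho|\le|\cE_{\rho,\rho'}\eta|+C\delta^2 .
\]
By (A2) we can choose $\delta=\delta_k\le1/k$ so that $\PP(\rho<T)\le2^{-k}$. Let $y^k$ follow $y$ before $\rho$ and zero afterwards. It is bounded by $\|X\|_\infty+1$, and a.s. $\rho=T$ for all large $k$.

Put $Q_k=\int_0^\rho|z^k-\zeta|^2dt$ and $M_k=-2\int_0^\rho\langle U,(z^k-\zeta)dW\rangle$. The left limit of $U$ at the end of each step is zero. Applying It\^o's formula to $|U|^2$ on each step gives, on $\{\rho=T\}$,
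\[
Q_k\le\frac2k\int_0^T(|dA^k|+|dA|)+M_k .
\]
The quadratic variation associated with $M_k$ is at most $4Q_k/k^2$. The exponential supermartingale with parameter $k^2/8$ yields $\PP(M_k>Q_k/4+1/k)\le e^{-k/8}$. By \eqref{domination},
\[
\int_0^T|dA^k|\le\Lambda([0,T])+2\Gamma\Big(Q_k+\int_0^T|\zeta|^2dt\Big).
\]
The Borel--Cantelli lemma now gives $Q_k\to0$ a.s. The remaining assertions hold along a subsequence.
\end{proof}

\begin{proposition}\label{Gprop}
For a.e. $(t,\omega)$, all the sets $G(t,y,z)$ are nonempty, and
\begin{equation}\label{GLip}
|H(t,y,z;e)-H(t,y',z;e)|\le L_R(\kappa_t+|z|^2)\,|y-y'|\,|e|
\end{equation}
for all integers $R$, all $|y|,|y'|<R$, and all $z,e$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{interp} to $X=y_0+z_0W$, with rational $y_0,z_0$, stopped on leaving a large ball. Then $(y^k,z^k)\to(X,z_0)$ a.e. before the stopping time. Since $\mathcal G$ is closed and locally bounded in $b$, we get $G(t,y_0+z_0W_t,z_0)\ne\emptyset$ a.e. For fixed $(t,\omega)$ these arguments are dense. The same two properties of $\mathcal G$ then show that all values of $G$ are nonempty.

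Next let $Y$ be a trajectory with lifetime $\tau$. Write $dY=-dA+Z\,dW$ and $dA=b\,dt+dS$. Fix $c\in\R^m$ and a unit vector $e$, and apply Lemma \ref{interp} to $X=Y+c$, marking $\tau$. Let $V^k$ be the increment process of $y^k$. Over step $i$, the increment of $V^k-Y$ is $X_{s_i}-y^k_{s_i}$. If $s_i<\tau$ and $|Y_{s_i}|,|Y_{s_i}+c|\le R$, then locality and (A3) give
\[
|y^k_{s_i}-X_{s_i}|=|\cE_{s_i,s_{i+1}}(Y_{s_{i+1}}+c)-\cE_{s_i,s_{i+1}}Y_{s_{i+1}}-c|\le L_R\delta_k^2|c| .
\]
Fix a path and an interval $[s,t]\subset[0,\tau)$ on which $|Y|,|Y+c|<R$. The two incomplete steps at its ends contribute $o(1)$. By \eqref{count} and the convergence of the martingale parts,
\[
\limsup_k\big|(A^k_t-A^k_s)-(A_t-A_s)\big|\le L_R|c|\int_s^t(\kappa+|Z|^2)\,du .
\]
By \eqref{domination}, the singular parts of all the $dA^k$ are dominated by the singular part $\Lambda^{\mathrm s}$ of $\Lambda$. Their densities $b^k$ have a common integrable bound, since $\sum_k\int|z^k-Z|^2du<\infty$. Fatou's lemma gives
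\[
\langle e,A_t-A_s\rangle\le\int_s^t\Big(\limsup_k\langle e,b^k\rangle+L_R|c|(\kappa+|Z|^2)\Big)du+\Lambda^{\mathrm s}([s,t]).
\]
Differentiate in $t$, which removes the singular measures, and use the upper semicontinuity of $H$. We obtain
\[
\langle e,b_t\rangle\le H(t,Y_t+c,Z_t;e)+L_R|c|(\kappa_t+|Z_t|^2)
\]
a.e. on $\{t<\tau,\ |Y_t|<R,\ |Y_t+c|<R\}$. The same inequality therefore holds for all members of our countable family, and for all $c,e$ in countable dense sets. By upper semicontinuity it extends to $\mathcal G$ and to all $c,e$. Taking convex hulls and exchanging $y$ and $y'$ proves \eqref{GLip}.
\end{proof}

We redefine $G=\{0\}$ on a predictable null set containing the exceptional points. The next result replaces the missing uniqueness theory for quadratic systems.

\begin{proposition}\label{real}
Let $S$ be the singular part of some patchwork, for instance $S=0$. Let $X$ be a bounded continuous semimartingale on a stochastic interval $[\sigma,\tau]$ such that
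\[
dX=-\beta\,dt-dS+\zeta\,dW,\qquad\beta_t\in G(t,X_t,\zeta_t)\ \text{ a.e.}
\]
Then $X=Y^{\tau,X_\tau}$ on $[\sigma,\tau]$.
\end{proposition}

\begin{proof}
Choose an integer $R\ge3$ that bounds the given patchwork and satisfies $|X|\le R-2$.

\textbf{Step 1: approximation by patchworks.} We construct patchworks $(y^n,V^n)$ bounded by $R$ such that, in probability,
\begin{equation}\label{approx}
\sup_{\sigma\le t\le\tau}|V^n_t-V^n_\sigma-X_t+X_\sigma|+\int_\sigma^\tau\Big(|z^n-\zeta|^2+|y^n-X|(\kappa+|z^n|^2)\Big)dt\to0 .
\end{equation}
Fix $\eps\in(0,1)$. For a.e. $(t,\omega)$ in the interval, the definition of $G$ provides a finite list of members of the family, bounded by $R$ and with repetitions allowed, that has two properties. Each entry satisfies $|y^j_t-X_t|+|z^j_t-\zeta_t|<\eps$, and the average of the $b^j_t$ is within $\eps$ of $\beta_t$. Enumerate all finite lists. Let $D_q$, $q\ge1$, be the predictable set on which the $q$th list is the first that works.

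Let $D_0$ be a predictable set with Lebesgue-null sections that carries $dS$ and the singular parts of all members of the family. Remove $D_0$ from the other $D_q$. On $D_0$ follow the patchwork whose singular part is $S$. On $D_q$, $1\le q\le M$, run cyclically through the $q$th list, changing entry at the multiples of $h$. Elsewhere follow zero. This pastes finitely many patchworks along a predictable partition, and the singular part of the result is $S$.

As $h\to0$, the integral of the drift over $D_q$ converges, uniformly in time, to the integral of the average drift of the list. Now let $M\to\infty$, and then $\eps\to0$. In this iterated limit the expression in \eqref{approx} tends to zero in probability. Finally use \eqref{elem} to replace the predictable partitions by elementary ones, and take a diagonal sequence.

\textbf{Step 2: correction to exact trajectories.} Add $\sigma$ and $\tau$ to the patch times of the $n$th patchwork. Number its $\delta$-chain from $s_0=\sigma$, and stop the chain at $\tau$. By \eqref{count} and \eqref{approx}, we can choose $\delta=\delta_n\to0$ and $N=N_n$ such that $\PP(s_N<\tau)\to0$, the variables $\delta^2\#\{i:s_i<\tau\}$ are bounded in probability, and
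\[
\delta^2\sum_{s_i<\tau}|y^n_{s_i}-X_{s_i}|\to0\quad\text{in probability}.
\]
Start from $x_0=X_\sigma$. Lemma \ref{shift} gives $x_{i+1}=x_i+\Delta_i+c_i$ with
\[
\cE_{s_i,s_{i+1}}x_{i+1}=x_i,\qquad|c_i|\le\ell\delta^2\big(|x_i-X_{s_i}|+|X_{s_i}-y^n_{s_i}|\big).
\]
Stop when $i=N$, $s_i=\tau$ or $|x_i-X_{s_i}|>1$. Call the final time and value $\tau_n$ and $\xi_n$. For large $n$ we have $|\xi_n|\le R$. By \eqref{approx} and the discrete Gronwall lemma, $\max_i|x_i-X_{s_i}|\to0$ in probability. Hence $\PP(\tau_n=\tau)\to1$ and $\xi_n\to X_\tau$ boundedly, while $\cE_{\sigma,\tau_n}\xi_n=X_\sigma$.

Apply (A2) to $Y=Y^{\tau,X_\tau}$ and $\eta_n=\xi_n-Y_{\tau_n}$. It gives $Y_\sigma=X_\sigma$. Replacing $\sigma$ by $(t\vee\sigma)\wedge\tau$ completes the proof.
\end{proof}

\subsection{Main result}

We no longer assume that zero is a trajectory.

\begin{theorem}\label{main}
Let an $\R^m$-valued recursive system satisfy Assumption \ref{ass}. The following are equivalent.

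\textup{(a)} There is a generator $g$ such that every $Y^{\tau,\xi}$ solves \eqref{bsde}.

\textup{(b)} The system is non-branching.

\noindent Both hold if the system is first-order stable, and in particular if it satisfies \eqref{Lp}. When they hold, so do the following statements.

\textup{(i)} The generator is unique up to a $dt\otimes d\PP$-null set, and $Y^{\tau,\xi}$ is the only bounded solution of \eqref{bsde}.

\textup{(ii)} For every $R$, a.s. there is $\Gamma<\infty$ such that
\begin{equation}\label{growth}
\int_0^T\sup_{|y|\le R,\ z\in\R^{m\times d}}\big(|g(t,y,z)|-\Gamma|z|^2\big)^+dt<\infty .
\end{equation}

\textup{(iii)} There are constants $C_R$ and a predictable process $\kappa\ge1$ with integrable paths such that, a.e.,
\[
|g(t,y,z)-g(t,y',z)|\le C_R(\kappa_t+|z|^2)|y-y'|,\qquad|y|,|y'|\le R .
\]
If the system is translation invariant, then $g$ does not depend on $y$.
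\end{theorem}

\begin{proof}
Let $dY^0=-b^0dt+Z^0dW$ be the trajectory in (A1). Generators $\tilde g$ of the centered system $\cE^{Y^0,1}$ correspond to generators
\[
g(t,y,z)=b^0_t+\tilde g(t,y-Y^0_t,z-Z^0_t)
\]
of the original one. All hypotheses and conclusions are preserved by this change. We may therefore assume that zero is a trajectory.

\textbf{Step 1: (a) implies (i)--(iii) and (b).} Under (a), $b^j=g(t,y^j,z^j)$ a.e. for every $j$. Since $g$ is continuous and $G$ has nonempty values, $G(t,\cdot,\cdot)=\{g(t,\cdot,\cdot)\}$ a.e. So $g$ is unique. Statements (ii) and (iii) are \eqref{Ggrowth} and \eqref{GLip}. Proposition \ref{real} gives the uniqueness of bounded solutions. If two trajectories differ by a process of finite variation on $[\sigma,\tau]$, they have the same $Z$ there. If they also agree at $\sigma$, then (iii) and Gronwall's lemma show that they coincide.

\textbf{Step 2: (b) implies (a).} Let $\mathcal N$ be the standard Gaussian law on $\R^m$. For $v\in\R^m$ define
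\[
g_v(t,y,z)=\int x\,H(t,y,z;v+x)\,\mathcal N(dx)=\int\nabla_eH(t,y,z;v+x)\,\mathcal N(dx).
\]
The second formula shows that $g_v\in G$. The first shows that $g_v$ is measurable. By \eqref{GLip}, it is Lipschitz in $y$ on $\{|y|<R\}$, with constant $C_vL_R(\kappa_t+|z|^2)$.

If $g_v=g_0$ at a point $(t,\omega,y,z)$ for all rational $v$, then $G$ is a singleton there. Indeed, $g_v$ is the gradient of $v\mapsto\int H(t,y,z;v+x)\mathcal N(dx)$, which is then affine. This function is at bounded distance from the positively homogeneous function $H(t,y,z;\cdot)$, so the latter is linear.

Let $\zeta$ be bounded and predictable, and let $S$ be the singular part of a patchwork. Consider the forward equation
\begin{equation}\label{forward}
dX=-g_v(t,X,\zeta)\,dt-dS+\zeta\,dW,\qquad X_\sigma=y_0 .
\end{equation}
It is a pathwise ordinary differential equation with continuous forcing. Its local bounds and local Lipschitz constants are integrable in time. Picard iteration gives an adapted solution up to the exit time from any ball centered at $y_0$. By Proposition \ref{real}, this solution is a piece of a trajectory. Two solutions with the same $(\sigma,y_0,\zeta)$ differ by a process of finite variation. By (b), they coincide until the first exit of either, whatever the choices of $v$ and $S$.

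First take $v=0$, $\zeta=0$ and $\sigma=\inf\{t:\int_0^t|dS|>0\}\wedge T$. Compare the solution for $S$ with the solution for the zero singular part. On $\{\sigma<T\}$ we find that $dS$ vanishes on an interval to the right of $\sigma$, which is impossible. Hence every singular part is zero.

Next suppose that the set of $(t,\omega)$ for which some $G(t,y,z)$ is not a singleton is not null. By continuity in $y$ and measurable selection, there are rational $v,y_0$, an integer $n$, a predictable $\zeta$ with $|\zeta|\le n$, and a non-null predictable set $D$ on which
\[
\kappa_t\le n,\qquad|g_v-g_0|(t,y_0,\zeta_t)>1/n .
\]
By the Lipschitz bound, $g_v(t,y,\zeta_t)\ne g_0(t,y,\zeta_t)$ on $D$ for all $y$ in a fixed ball centered at $y_0$. Let $\sigma=\inf\{t:\int_0^t1_D\,ds>0\}\wedge T$, so that $\PP(\sigma<T)>0$. The solutions of \eqref{forward} for $v$ and for $0$ coincide until they leave this ball. On $\{\sigma<T\}$, however, their drifts differ on a set of times of positive length before that exit. This is a contradiction.

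Thus $G=\{g_0\}$ for a.e. $(t,\omega)$. Since $g_0$ is locally bounded and has the closed graph $\mathcal G$, it is continuous in $(y,z)$. After modification on a null set it is a generator, and (a) follows.

\textbf{Step 3: first-order stability implies (b).} Let $Y$ be a trajectory with lifetime $\tau$, and write $dY=-dA+Z\,dW$, $dA=b\,dt+dS$. Fix an integer $R\ge\|Y\|_\infty+3$ and $\eps>0$. We apply Proposition \ref{dom} to the systems $\cE^{Y,r}$, $r\in(0,1]$, on the horizon $\tau$.

Each member $y^j$ of our family that is bounded by $R$ gives a patchwork $(y^j-Y)/r$ of $\cE^{Y,r}$, bounded by $(R+\|Y\|_\infty)/r$. By \eqref{centerL}, we may take $\ell=8L_{R+2\|Y\|_\infty+1}$ for every $r$. By \eqref{stable}, the number $\theta$ in \eqref{mod} can also be chosen independently of $r$. So the same $\gamma$ works for all $r$.

Put $\kappa'=\kappa+4|Z|^2$. With probability at least $1-3\eps$, the measure
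\[
\bigvee_j\Big(|d(A^j-A)|-\gamma\big(r+|y^j-Y|\big)\big(\kappa'+r^{-2}|z^j-Z|^2\big)dt\Big)^+
\]
has mass at most $\gamma r$ on $[0,\tau]$. Its singular part dominates $|dS|$, because the family contains the zero patchwork. Letting $(y^j_t,z^j_t)$ approach $(Y_t,Z_t)$ shows that its density is at least $\sup_{\beta\in G(t,Y_t,Z_t)}|\beta-b_t|-\gamma r\kappa'_t$. Therefore, with the same probability,
\[
\int_0^\tau|dS|+\int_0^\tau\sup_{\beta\in G(t,Y_t,Z_t)}|\beta-b_t|\,dt\le\gamma r\Big(1+\int_0^\tau\kappa'_t\,dt\Big).
\]
Let $r\to0$ and then $\eps\to0$. We conclude that $S=0$ and $G(t,Y_t,Z_t)=\{b_t\}$ a.e. before $\tau$. This holds for every trajectory. Now \eqref{GLip} and Gronwall's lemma give (b), as in Step 1.
\end{proof}

Example \ref{branch} shows that (b) does not follow from Assumption \ref{ass}. The theorem also shows that superquadratic growth or non-uniqueness cannot be repaired by selecting solutions in a consistent and continuous way. For scalar convex generators, compare \cite{DHB}.

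\begin{corollary}
Let $g:\R^{m\times d}\to\R^m$ be continuous. Suppose that one can choose, for all $(\tau,\xi)$, a bounded solution of \eqref{bsde} so as to obtain a translation-invariant recursive system satisfying \textup{(A2)}. Then $|g(z)|\le C(1+|z|^2)$ for some constant $C$, and bounded solutions are unique.
\end{corollary}

\begin{proof}
Conditions (A1), (A3) and (a) hold. Apply (i) and (ii) of Theorem \ref{main}.
\end{proof}

\section{An application to a control problem with sample-wise constraints}

Let a first-order stable recursive system satisfy Assumption \ref{ass}. Let $K\subset\R^n$ be nonempty and convex. Let $\Psi:\R^n\to\R^m$, $\phi:\R^m\to\R^q$ and $h:\R^n\times\R^m\to\R$ be continuously differentiable. Denote by $\mathcal U$ the set of bounded, $\F_T$-measurable, $K$-valued random variables. We consider the problem
\begin{equation}\label{problem}
\text{minimize }J(\xi)=\E\big[h\big(\xi,Y_0^{T,\Psi(\xi)}\big)\big]\quad\text{over }\xi\in\mathcal U,\quad\text{subject to }\phi\big(Y_0^{T,\Psi(\xi)}\big)=0 .
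\end{equation}
The backward formulation in \cite{JX} has this form, with $\Psi(x)=(x,\Phi(x))$ and $\phi(x,y)=x-x_0$. That paper also allows unbounded terminal states, which we do not treat. On the other hand, we assume no triangular structure, no BMO bound and no differentiability of the generator.

We call the system \emph{differentiable at} a trajectory $\bar Y$ with lifetime $T$ if the following holds. For every $\tau$, all $r_k\in(0,1]$ tending to zero, and all $\eta_k\to\eta$ boundedly in $L^\infty_\tau$, the processes
\[
r_k^{-1}\big(Y^{\tau,\,\bar Y_\tau+r_k\eta_k}-\bar Y_{\cdot\wedge\tau}\big)
\]
are uniformly bounded and converge uniformly in probability. Their limit $\hat Y^{\tau,\eta}$ depends only on $(\tau,\eta)$ and is linear in $\eta$.

Applying the representation theorem to this derivative produces the variational and adjoint equations.

\begin{lemma}\label{adj}
Suppose that the system is differentiable at $\bar Y$. There are unique predictable $m\times m$ matrix processes $\lambda,\mu^1,\dots,\mu^d$, with $\int_0^T(|\lambda|+\sum_i|\mu^i|^2)dt<\infty$ a.s., such that every $\hat Y^{\tau,\eta}$ satisfies
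\[
d\hat Y=-\Big(\lambda\hat Y+\sum_i\mu^i\hat Z^i\Big)dt+\sum_i\hat Z^i\,dW^i\quad\text{on }[0,\tau].
\]
For every $p_0\in\R^m$, the solution of
\begin{equation}\label{adjoint}
dp=\lambda^{\intercal}p\,dt+\sum_i(\mu^i)^{\intercal}p\,dW^i
\end{equation}
satisfies $\E|p_T|<\infty$ and
\begin{equation}\label{dual}
\langle p_0,\hat Y_0^{T,\eta}\rangle=\E\langle p_T,\eta\rangle,\qquad\eta\in L^\infty_T .
\end{equation}
\end{lemma}

\begin{proof}
Time consistency and locality pass to the limit from \eqref{center}, so $\hat Y$ is a linear recursive system. By \eqref{centerL} it satisfies (A3) with $(\Theta,\bar Y)$. Suppose that $\eta_k\in L^\infty_{\tau_k}$ tends to zero boundedly. Choose $r_k$ so small that the corresponding difference quotient is uniformly within $1/k$ of $\hat Y^{\tau_k,\eta_k}$, outside an event of probability $1/k$. Then \eqref{stable} shows that $\hat Y^{\tau_k,\eta_k}\to0$ uniformly in probability. By linearity, $\hat Y$ is first-order stable. Theorem \ref{main} gives it a unique generator $\hat g$.

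The sum of two patchworks of a linear system is a patchwork. By Proposition \ref{Gprop}, the pairs $(y^j_t,z^j_t)$ of its countable family are dense for a.e. $(t,\omega)$. So $\hat g$ is additive and continuous in $(y,z)$, and hence linear. The integrability of its coefficients follows from \eqref{growth}.

The linear equation \eqref{adjoint} therefore has a unique continuous solution. By It\^o's formula, $\langle p,\hat Y^{T,\eta}\rangle$ is a local martingale. For $N>|p_0|$, let $\rho_N$ be the first time at which $|p|=N$, with $\rho_N=\infty$ if there is none. Suppose that $\eta$ vanishes on $\{\rho_N\le T\}$. Locality gives $\hat Y^{T,\eta}_{\rho_N\wedge T}=\eta$. The local martingale stopped at $\rho_N\wedge T$ is bounded, so \eqref{dual} holds for this $\eta$.

The map $\eta\mapsto\hat Y_0^{T,\eta}$ is continuous under bounded convergence, and in particular it is bounded on the unit ball of $L^\infty_T$. Take $\eta=p_T|p_T|^{-1}1_{\{p_T\ne0,\ \rho_N=\infty\}}$ and let $N\to\infty$. This gives $\E|p_T|<\infty$. For general $\eta$, apply \eqref{dual} to $\eta1_{\{\rho_N=\infty\}}$ and pass to the limit.
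\end{proof}

\begin{theorem}
Let the recursive system satisfy Assumption \ref{ass} and be first-order stable. Let $\bar\xi$ be optimal for \eqref{problem}, and suppose that the system is differentiable at $\bar Y=Y^{T,\Psi(\bar\xi)}$. Then there are $a_0\ge0$ and $a_1\in\R^q$, not both zero, such that the solution of \eqref{adjoint} with
\[
p_0=a_0\E[h_y(\bar\xi,\bar Y_0)]+\phi'(\bar Y_0)^{\intercal}a_1
\]
satisfies
\[
\big\langle\Psi'(\bar\xi)^{\intercal}p_T+a_0h_x(\bar\xi,\bar Y_0),\,v-\bar\xi\big\rangle\ge0\qquad\text{for all }v\in K,\quad\PP\text{-a.s.}
\]
\end{theorem}

\begin{proof}
We use the fixed-point approach to multiplier rules, as in Halkin \cite{Hal}. For $\xi\in\mathcal U$, put $\eta=\Psi'(\bar\xi)(\xi-\bar\xi)$ and define the affine maps
\[
J'(\xi)=\E\langle h_x(\bar\xi,\bar Y_0),\xi-\bar\xi\rangle+\langle\E h_y(\bar\xi,\bar Y_0),\hat Y_0^{T,\eta}\rangle,\qquad F'(\xi)=\phi'(\bar Y_0)\hat Y_0^{T,\eta}.
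\]
The set $\mathcal C=\{(J'(\xi)+s,F'(\xi)):\xi\in\mathcal U,\ s\ge0\}$ is convex and contains zero.

Suppose that zero is interior to $\mathcal C$. Then there are $\xi_0,\dots,\xi_q\in\mathcal U$ with $J'(\xi_i)<0$ such that the points $F'(\xi_i)$ are the vertices of a simplex $\Sigma$ with zero in its interior. For $w\in\Sigma$, let $\xi(w)$ be the convex combination of the $\xi_i$ with $F'(\xi(w))=w$. Set
\[
\xi_r(w)=\bar\xi+r(\xi(w)-\bar\xi),\qquad F_r(w)=r^{-1}\phi\big(Y_0^{T,\Psi(\xi_r(w))}\big).
\]
By (A2), $F_r$ is continuous. Differentiability and compactness of $\Sigma$ give, uniformly in $w$ as $r\to0$,
\[
F_r(w)\to w,\qquad r^{-1}\big(J(\xi_r(w))-J(\bar\xi)\big)\to J'(\xi(w))<0 .
\]
For small $r$, the map $w\mapsto w-F_r(w)$ sends $\Sigma$ into itself. By Brouwer's theorem $F_r$ has a zero. The corresponding control is feasible and has lower cost than $\bar\xi$, which is a contradiction.

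Hence $\mathcal C$ has a supporting hyperplane at zero. This gives $(a_0,a_1)\ne0$ with $a_0\ge0$ and $a_0J'(\xi)+\langle a_1,F'(\xi)\rangle\ge0$ on $\mathcal U$. By \eqref{dual},
\[
\E\big\langle\Psi'(\bar\xi)^{\intercal}p_T+a_0h_x(\bar\xi,\bar Y_0),\,\xi-\bar\xi\big\rangle\ge0 .
\]
To conclude, take $\xi=v1_B+\bar\xi1_{B^c}$, with $B\in\F_T$ and $v$ in a countable dense subset of $K$.
\end{proof}

\begin{remark}
When the derivative solves the usual variational equation, as in \cite{JX}, the uniqueness in Lemma \ref{adj} identifies $\lambda$ and $\mu$ with $g_y$ and $g_z$ along the optimal trajectory. Then \eqref{adjoint} is the usual adjoint equation.

When $m=1$ and $p_0=1$, the process $p$ is an exponential, so $p_T>0$. Suppose that the system of this section is scalar and differentiable at every trajectory with lifetime $T$. For $\eta\ge0$ with $\PP(\eta>0)>0$, identity \eqref{dual} shows that $r\mapsto Y_0^{T,\xi+r\eta}$ has a positive derivative everywhere. Thus strict monotonicity of $\xi\mapsto Y_0^{T,\xi}$, which is an axiom in \cite{CHMP}, follows here from differentiability.
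\end{remark}

\end{document}
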